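\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Nrm}{\mathcal{N}}
\newcommand{\Fi}{\mathcal{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{On a Fundamental Lemma for Unmeasured Disturbances\\ of Unknown Non-Gaussian Distribution}
\author{Claude}
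\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic variants of Willems' fundamental lemma need measured disturbances or undisturbed data; otherwise they describe an estimated model instead of the plant. This paper determines how well a closed-loop experiment can be reproduced, in total variation, from one input-output record of an ARX system of known lag. The coefficients, a constant offset, the disturbance realizations, and the disturbance distribution are all unknown. The disturbances are i.i.d.\ with finite variance and finite Fisher information, the dimensions are fixed, and the record length $T$ grows. Suppose that the Gram matrix of the recorded regressors grows steadily at rate $G\succ0$, that the Gram matrix of the requested experiment is asymptotically $T\Gamma$, and that no single sample dominates. If $\Gamma\prec G$, an explicit online algorithm reproduces the experiment with vanishing error, for any causal controller. If $\Gamma\not\preceq G$, no method does so locally uniformly in the plant. More precisely, for experiments of length $rT$ with $r<1$, the optimal limiting error is an explicit function of the eigenvalues of $G^{-1}\Gamma$, and knowing the distribution would not reduce it. For $r>1$ it equals one. The algorithm also applies uniformly to all distributions with a given variance bound, in which case it reproduces the plant with an arbitrarily small additional Gaussian disturbance.
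\end{abstract}

\section{Introduction}

By the fundamental lemma of Willems et al.~\cite{Willems}, one sufficiently exciting record of a controllable Linear Time-Invariant (LTI) system can replace any further experiment of a given length. For a stochastic system, an experiment has a probability law, and the corresponding statement would be that one record lets us draw from this law. A nonlinear predictive controller could then be tested on recorded data with the guarantees of a test on the plant.

The stochastic fundamental lemma of~\cite{Pan21,Faulwasser} represents non-Gaussian random trajectories by Hankel matrices that contain the past disturbances. Pan, Ou, and Faulwasser~\cite{Source} use it for output-feedback predictive control when only two moments of the disturbance are known. For unmeasured disturbances they insert least-squares residuals. The Hankel matrices then describe the least-squares model, and a mismatch term enters the closed-loop analysis. The later variant~\cite{Ou} removes the disturbances from the Hankel matrices, but it assumes a known distribution and data of the undisturbed system. The measure-level lemma of~\cite{Preciado} also starts from noise-free data. With noisy data, one can estimate a predictive law and guard against the estimation error, by confidence bounds in the Gaussian case~\cite{Sasfi} or by ambiguity sets~\cite{Micheli}. These works do not determine which experiments a noisy record can replace.

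In statistics, such questions belong to the comparison of experiments. Linear \emph{Gaussian} models with fixed designs and known variance are ordered by their Gram matrices~\cite{Hansen}, and their Le Cam deficiency is known~\cite{Torgersen}. Related results concern the amplification of i.i.d.\ samples~\cite{Axelrod}, the equivalence of nonparametric autoregression and regression for a given noise density~\cite{Grama}, and the replay of logged transitions of finite Markov decision processes~\cite{Mandel}. The Gaussian theory rests on a finite-dimensional sufficient statistic, which does not exist when the distribution is unknown. Moreover, sampling from a fitted distribution incurs an error at every step, and the requested trajectory has a length proportional to that of the record. Adaptive estimation~\cite{Bickel,Kreiss,Drost} shows that an unknown density need not impair the estimation of regression slopes. It does not produce trajectories.

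The present paper solves the reproduction problem, asymptotically in the record length, for i.i.d.\ disturbances of unknown distribution. Both the record and the new experiment may be in closed loop. The contributions are as follows.
i)~For densities with finite variance and finite Fisher information, we show that a steadily exciting record reproduces every experiment whose Gram matrix stays below its own by a fixed margin and is not dominated by single samples (Theorem~\ref{thm:main}). The guarantee is uniform over all system matrices, all such experiments, and compact classes of densities.
ii)~After an arbitrarily small Gaussian smoothing of the disturbance, the guarantee holds uniformly over all distributions with a given variance bound (Corollary~\ref{cor:moments}).
iii)~For experiments with convergent normalized Gram matrices, we determine the optimal local minimax error, except when the ratio of the two lengths tends to one (Theorem~\ref{thm:opt}). Ignorance of the distribution costs nothing below this ratio and makes the task impossible above it.
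iv)~Simulating the least-squares model leaves a positive error whenever the limiting Gram matrix of the experiment is positive definite, even if the true distribution is supplied (Proposition~\ref{pro:ls}).

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\langle A,B\rangle\doteq\tr A^\top B$, and $\TV(P,Q)\doteq\sup_A|P(A)-Q(A)|$. The first row of a matrix $X$ is $X_{1\cdot}$. For $V\succ0$, $\gamma_V$ is the density of a matrix with $p$ independent $\Nrm(0,V)$ columns; for scalar $V$ this matrix is a row. Weak convergence is denoted by $\Rightarrow$, and $O_P$, $o_P$ have their usual meaning. The Sobolev space of functions on $\R^p$ that are square integrable together with their weak gradient is $H^1$.

\section{Preliminaries}

As in~\cite{Source}, consider the AutoRegressive system with eXtra input (ARX) $y_t=c+\Phi z_t+Du_t+w_t$, where $y_t\in\R^p$ and $z_t$ stacks a known number of past inputs and outputs. We have added an offset $c$, so that the mean of the disturbance need not be known. With $\Theta\doteq[c,\Phi,D]$,
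\begin{equation}\label{eq:arx}
y_t=\Theta a_t+w_t,\qquad a_t\doteq[1,z_t^\top,u_t^\top]^\top\in\R^d .
\end{equation}
The disturbance $w_t$ has zero mean and density $f$, and it is independent of $(a_1,y_1,\dots,a_t)$. We call $(\Theta,f)$ the \emph{plant}. Only $a_t$ and $y_t$ are measured.

A \emph{policy} is a finite sequence of Markov kernels which, given the past pairs $(a_j,y_j)$, either stop or select the next regressor in $\{1\}\times\R^{d-1}$. This covers nonlinear, randomized, predictive, and adaptive controllers, repeated runs from chosen initial conditions, and regressors made of known nonlinear features. The \emph{record} $(a_t,y_t)_{t\le T}$ is generated by a policy that need not be known.

A \emph{target} policy, applied to the plant, would produce a trajectory $(\tilde a_k,\tilde y_k)_{k\le N}$. We denote its law by $Q$ and its Gram matrix by $\widetilde V\doteq\sum_{k\le N}\tilde a_k\tilde a_k^\top$, so that $\widetilde V_{11}=N$. A \emph{synthesizer} is a randomized map from the record to a trajectory or to an abort symbol. The law of its output, averaged over the record, is $\widehat Q$. Thus $\TV(Q,\widehat Q)\le\varepsilon$ means that the output can be coupled to a real experiment so that the two coincide with probability at least $1-\varepsilon$.

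\begin{definition}[Regular densities]
A class $\mathcal F$ of zero-mean densities is \emph{regular} if their second moments are uniformly bounded and $\{\sqrt f: f\in\mathcal F\}$ is relatively compact in $H^1$.
\end{definition}

A single zero-mean density is regular exactly if its variance and its Fisher information are finite. Examples are finite mixtures of nondegenerate Gaussians, Laplace and logistic laws, and Student laws with finite variance. We define the score, the Fisher information, and the whitened score by
\[
\psi\doteq-2\nabla\sqrt f/\sqrt f,\qquad \Fi\doteq\mean[\psi(w)\psi(w)^\top],\qquad s\doteq\Fi^{-1/2}\psi ,
\]
with $\psi=0$ on $\{f=0\}$, where $\nabla\sqrt f$ vanishes almost everywhere. Then $\mean[\psi(w)]=0$. Also $\Fi\succ0$, since a nonzero $\mathcal L^2$ function cannot be constant along a direction.

\begin{definition}[Steady excitation]
Let $G\succ0$ with $G_{11}=1$. The record is \emph{$(G,\eta)$-exciting} if
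\[
\prob\Big[\max_{t\le T}\Big\|\sum_{j\le t}G^{-1/2}a_ja_j^\top G^{-1/2}-tI\Big\|>\eta T\Big]\le\eta .
\]
\end{definition}

\begin{remark}[Obtaining an exciting record]
Let $u_t=Kz_t+v_t$, where $K$ is stabilizing and $v_t$ is an independent i.i.d.\ signal. Let $v_t$ and $w_t$ have finite positive definite covariances. Up to an exponentially decaying transient, $a_t$ is stationary and ergodic, so $t^{-1}\sum_{j\le t}a_ja_j^\top$ converges almost surely to some $G$. By~\cite[Lemma~1]{Source}, $z_t$ is controllable from $(u_t,w_t)$ for all $\Phi$ and $D$, hence also from $(v_t,w_t)$. Therefore $G\succ0$, and for each $\eta>0$ the record is $(G,\eta)$-exciting when $T$ is large.
\end{remark}

Finally, let $G\succ0$ and $\Gamma\succeq0$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $G^{-1}\Gamma$. We set
\begin{equation}\label{eq:d}
\dd(G,\Gamma)\doteq\TV\Big(\Nrm(0,I_{dp}),\ \Nrm\big(0,I_p\otimes\diag(\max\{1,\lambda_i\})\big)\Big).
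\end{equation}
This is the classical deficiency between two linear Gaussian experiments, cf.~\cite{Torgersen}. It is continuous, and it vanishes if and only if $\Gamma\preceq G$.

\section{Data-Driven Synthesis of Closed-Loop Trajectories}

The synthesizer has two parameters. A fraction $\delta\in(0,\frac12)$ of the record, the \emph{pilot}, is used for preliminary estimates. A matrix $E\succeq0$ allows for experiments that ask for more information than the record contains. The principal case is $E=0$.

\subsection{Estimation of the Score}

Let $m\doteq\lceil\delta T\rceil$ and $n\doteq T-m$. The pilot estimate and the residuals are
\begin{equation}\label{eq:pilot}
\Theta_0\doteq\Big(\sum_{t\le m}y_ta_t^\top\Big)\Big(\sum_{t\le m}a_ta_t^\top\Big)^{-1},\qquad e_t\doteq y_t-\Theta_0a_t,\quad t\le T .
\end{equation}
We estimate $s$ by regularized score matching, cf.~\cite{Hyvarinen}. Enumerate the functions $\cos(\omega^\top w)/(1+\|\omega\|^2)$ and $\sin(\omega^\top w)/(1+\|\omega\|^2)$, $\omega\in\mathbb Q^p$. Their finite linear combinations are called trigonometric polynomials. Let $B(w)$ stack the first $J\doteq\lceil\log T\rceil$ functions, and let $\partial B\in\R^{J\times p}$ be its Jacobian. Denote by $\widehat M_0$ and $\widehat M_1$ the averages of $BB^\top$ and $\partial B$ over $e_1,\dots,e_m$, and put
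\begin{equation}\label{eq:score}
\widehat C\doteq(\widehat M_0+I/J)^{-1}\widehat M_1,\qquad \hat s(w)\doteq(\widehat C^\top\widehat M_0\widehat C)^{-1/2}\widehat C^\top B(w).
\end{equation}

\subsection{Proposed Algorithm}

\begin{algo}[Synthesis by tilted sampling without replacement]\label{alg}\ \\
\textbf{Offline:} Compute \eqref{eq:pilot} and \eqref{eq:score}. Place $e_{m+1},\dots,e_T$ in an urn, and set
\[
V\doteq\sum_{t>m}a_ta_t^\top,\quad S\doteq\sum_{t>m}a_t\hat s(e_t)^\top,\quad V_0\doteq V+nE,\quad S_0\doteq V_0V^{-1}S .
\]
\textbf{Online:} For $k=1,2,\dots$, until the target policy stops:
\begin{enumerate}
\item Obtain $\tilde a_k$ from the target policy.
\item Let $\mu_k$ be the average of $\hat s$ over the urn, and let $\tau_k\doteq S_{k-1}^\top V_{k-1}^{-1}\tilde a_k-\mu_k$.
\item Remove one element $\tilde e_k$ from the urn. The element $e$ is chosen with probability proportional to $1+\tanh\big(\tau_k^\top(\hat s(e)-\mu_k)\big)$.
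\item Return $\tilde y_k\doteq\Theta_0\tilde a_k+\tilde e_k$ to the policy.
\item Set $V_k\doteq V_{k-1}-\tilde a_k\tilde a_k^\top$ and $S_k\doteq S_{k-1}-\tilde a_k\hat s(\tilde e_k)^\top$.
\end{enumerate}
The algorithm aborts if it must draw from an empty urn or invert a matrix that is not positive definite.
\end{algo}

The residual bootstrap~\cite{Freedman} draws with replacement, and repeated values distinguish its output from real data. Drawing without replacement preserves an i.i.d.\ law exactly, whatever the law is. It remains to correct the error $\Theta-\Theta_0$, which is of order $T^{-1/2}$ and is detectable over a horizon of order $T$. Step~3 does so through the \emph{order} of the residuals alone. It aims at the mean score predicted by a regression, and Step~5 removes each synthetic sample from that regression, so that the same information is not used twice. Related ideas are resampling given an approximately sufficient statistic~\cite{Barber} and the adaptive tilting of conditioned random walks~\cite{Broniatowski}.

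\subsection{A Fundamental Lemma without Disturbance Information}

Let $\mathcal B$ be the set of trajectories that respect the \emph{budget}
\begin{equation}\label{eq:budget}
\widetilde V\preceq(1-2\delta)T(G+E),\qquad N\le(1-2\delta)T,\qquad \max_{k\le N}\tilde a_k^\top G^{-1}\tilde a_k\le\eta T .
\end{equation}
For $E=0$, the second condition follows from the first.

\begin{theorem}[Reproduction of closed-loop experiments]\label{thm:main}
Fix $d$, $p$, a regular class $\mathcal F$, $\delta\in(0,\frac12)$, and $\varepsilon>0$. There is $\eta>0$ with the following property. Let $T\ge1/\eta$, $\Theta\in\R^{p\times d}$, and $f\in\mathcal F$. Let the record be $(G,\eta)$-exciting, and let $0\preceq E\preceq G/\delta$. Then, for every target policy, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
|\widehat Q(A)-Q(A)|\le\dd(G,G+E)+\varepsilon\qquad\text{for all measurable }A\subseteq\mathcal B .
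\end{equation}
Consequently, $\TV(Q,\widehat Q)\le\dd(G,G+E)+\varepsilon+\min\{Q(\mathcal B^c),\widehat Q(\mathcal B^c)\}$, and the first term is zero for $E=0$. The target policy may depend on the pilot, in which case $Q$ is averaged over the pilot.
\end{theorem}

The proof is in Appendix~B. For $E=0$, the algorithm needs no knowledge of $\Theta$, $f$, $\mathcal F$, $G$, or the recording policy. No stability or continuity of the target loop is assumed beyond \eqref{eq:budget}. The proof does not give an explicit value of $\eta$.

\begin{remark}[Closed-loop certificates]
Let $E=0$. Take a procedure that runs experiments and then makes a claim about the plant which is false with probability at most $\alpha$. An example is a binomial confidence bound on the probability that a predictive controller violates its constraints in closed loop. Run the procedure against Algorithm~\ref{alg}. By \eqref{eq:main}, the probability that it stays within budget and makes a false claim is at most $\alpha+\varepsilon$. No margin for model error and no sensitivity bound for the controller are needed. As for any confidence statement, this probability includes the randomness of the record. The synthetic data replace the record and are not independent of it.
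\end{remark}

\subsection{Disturbances with Only a Variance Bound}

The moment ambiguity sets of~\cite{Source} contain discrete and singular laws. Section~\ref{sec:ex} shows that Theorem~\ref{thm:main} fails as stated already for uniform disturbances. An arbitrarily small smoothing restores it.

\begin{corollary}[Moment ambiguity sets]\label{cor:moments}
Fix $\sigma,\rho>0$. Let $w_t$ have any zero-mean law $F$ with $\mean\|w_t\|^2\le\sigma^2$. Add independent $\Nrm(0,\rho^2I)$ vectors to the recorded $y_t$, leave the $a_t$ unchanged, and apply Algorithm~\ref{alg}. Then Theorem~\ref{thm:main} holds with $Q$ the law of the target experiment for the true $\Theta$ and the disturbance law $F*\Nrm(0,\rho^2I)$. The number $\eta$ depends only on $d,p,\delta,\varepsilon,\sigma,\rho$.
\end{corollary}

The proof is in Appendix~C.

\section{Analysis of Optimality}

We now compare Algorithm~\ref{alg} with all other synthesizers.

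\begin{assumption}[Limiting Gram matrices]\label{ass:lim}
The plant $(\Theta,f)$ is fixed and $f$ is regular. For each $T$, a recording policy and a target policy are given, and the latter does not depend on the record. The record is $(G,\eta_T)$-exciting with $\eta_T\to0$. In the target experiment, $\widetilde V/T\to\Gamma$ and $\max_k\|\tilde a_k\|^2/T\to0$ in probability, where $\Gamma$ is deterministic.
\end{assumption}

Here $\Gamma_{11}$ is the limit of $N/T$. A synthesizer tailored to one plant is trivially exact for it, so we also admit nearby plants. A \emph{local sequence} of plants has the form
\[
\Theta_T=\Theta+T^{-1/2}H,\qquad f_T=(1+T^{-1/2}g)f,
\]
where $H\in\R^{p\times d}$ and $g$ is a trigonometric polynomial with $\int gf=0$ and $\int wgf=0$. The \emph{local error} of a sequence of synthesizers is
\[
\sup_{\mathcal H}\ \liminf_{T\to\infty}\ \max_{\mathcal H}\ \TV(Q,\widehat Q),
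\]
where $\mathcal H$ ranges over finite sets of local sequences. The synthesizers may know $\Theta$, $f$, and both policies.

\begin{theorem}[Optimal error]\label{thm:opt}
Let Assumption~\ref{ass:lim} hold.
\begin{itemize}
\item[i)] Every sequence of synthesizers has local error at least $\dd(G,\Gamma)$. This remains true if the density is known, i.e., if only $g=0$ is admitted.
\item[ii)] Let $\Gamma_{11}<1$ and $\varepsilon>0$. There are $\delta$ and $E$, depending only on $G,\Gamma,p,\varepsilon$, for which Algorithm~\ref{alg} has $\limsup_T\TV(Q,\widehat Q)\le\dd(G,\Gamma)+\varepsilon$ along every local sequence. If $\Gamma\prec G$, then $E=0$ and any sufficiently small $\delta$ give $\TV(Q,\widehat Q)\to0$.
\item[iii)] If $\Gamma_{11}>1$, every sequence of synthesizers has local error one.
\end{itemize}
\end{theorem}

The proof is in Appendix~D. The optimal error is thus $\dd(G,\Gamma)$ for $\Gamma_{11}<1$ and one for $\Gamma_{11}>1$. The matrix inequality $\Gamma\preceq G$ takes the place of the rank condition of the deterministic lemma. Although the entire law of the trajectory is reproduced, the condition involves only the lengths of the two experiments and the first two moments of their regressors. Note that statement~i) treats all of $\Theta$, including the offset, as unknown.

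The next result shows that identification followed by simulation does not attain this error below the threshold.

\begin{proposition}[Simulation of the least-squares model]\label{pro:ls}
Let Assumption~\ref{ass:lim} hold with $\Gamma\succ0$. Estimate $\Theta$ by least squares from the entire record, and simulate the estimated model with fresh disturbances from the true density. Then $\liminf_T\TV(Q,\widehat Q)\ge\dd(G,G+\Gamma)>0$.
\end{proposition}

The proof is in Appendix~E.

\section{Examples}\label{sec:ex}

\emph{From open loop to closed loop.} Let $y_t=0.6y_{t-1}+0.3u_t+w_t$ and $a_t=[1,y_{t-1},u_t]^\top$, with any regular $f$ of unit variance. For a centered i.i.d.\ input of unit variance, $G=\diag(1,1.09/0.64,1)$. Let the target be $rT$ steps of the deadbeat feedback $u_t=-2y_{t-1}$. The eigenvalues of $G^{-1}\Gamma$ are $0$, $r$, and $r(4+0.64/1.09)$. Hence the threshold for reproducibility is $r\approx0.218$, whatever the shape of $f$.

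\emph{The aircraft model of~\cite{Source}.} Here $d=10$ and $p=3$, and the Gaussian mixture used there is regular. Consider a target satisfying Assumption~\ref{ass:lim} with $G/2\preceq\Gamma\prec G$. The error of Algorithm~\ref{alg} tends to zero. By Proposition~\ref{pro:ls}, the limiting error of the least-squares simulation is at least
$\prob[60\log1.5<\chi^2_{30}\le90\log1.5]\approx0.56$.

\emph{Infinite Fisher information.} Let $y_t=\theta u_t+w_t$ and $a_t=[1,u_t]^\top$, with $w_t$ uniform on $[-\frac12,\frac12]$. The recorded inputs are i.i.d.; they equal $\pm10$ with probability $1/200$ each and vanish otherwise. The target applies $T/2$ independent random signs. Thus $G=I$ and $\Gamma=I/2$. For $\theta=0$ and $\theta=4/T$, the laws of a sample with input $u$ overlap in mass $1-4|u|/T$. The distance between the two laws of the record therefore tends to $1-e^{-0.4}$, and that between the two target laws tends to $1-e^{-2}$. A synthesizer cannot increase total variation. Its limiting error is thus at least $(e^{-0.4}-e^{-2})/2>1/4$ for the worse of the two plants.

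\section{Conclusions}

For ARX systems with unmeasured i.i.d.\ disturbances of unknown regular density, this paper has shown that Gram matrices decide, asymptotically, which closed-loop experiments one steadily exciting record can replace. Reordering the residuals approaches the optimal error for experiments shorter than the record by a fixed fraction. Explicit finite-sample bounds, the boundary case $\Gamma_{11}=1$, and measurement noise are not treated here.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Auxiliary Lemmas}

All quantities may depend on $T\to\infty$. In Lemmas~\ref{lem:lik}--\ref{lem:urn}, $f=f_T$ belongs to a regular class and $\phi\doteq\sqrt{f_T}$ converges in $H^1$ to some $\phi_\infty$. In particular, $\Fi$ has a positive definite limit.

For a filtration $(\mathcal G_k)$, write $\mean_{k-1}$ for expectation given $\mathcal G_{k-1}$. An adapted array $(r_k)$ of vectors is \emph{standardized} if $\mean_{k-1}r_k=0$ and
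\[
\max_k\|\mean_{k-1}r_kr_k^\top-I\|=o_P(1),\qquad \max_k\mean_{k-1}\big[\|r_k\|^2\one\{\|r_k\|>M_T\}\big]=o_P(1)
\]
for every sequence $M_T\to\infty$. A predictable array $(b_k)$ is \emph{diffuse} if $\sum_k\|b_k\|^2=O_P(1)$ and $\max_k\|b_k\|=o_P(1)$. Stopped sums are included by setting $b_k=0$ after the stop. We repeatedly use Lenglart's inequality: martingale differences $X_k$ satisfy
\begin{equation}\label{eq:leng}
\prob\Big[\max_j\Big|\sum_{k\le j}X_k\Big|>x\Big]\le\frac{v}{x^2}+\prob\Big[\sum_k\mean_{k-1}X_k^2>v\Big],\qquad x,v>0 .
\end{equation}

\begin{lemma}[Martingale limits]\label{lem:mart}
Let $(r_k)$ be standardized, let $(b_k)$ be diffuse, and put $X_k\doteq b_k^\top r_k$. Then
\[
\max_j\Big|\sum_{k\le j}X_k\Big|=O_P(1),\qquad\max_k|X_k|=o_P(1),\qquad\sum_kX_k^2=\sum_k\|b_k\|^2+o_P(1).
\]
If $\sum_k\|b_k\|^2$ tends in probability to a constant $v$, then $\mean[\exp(\mathrm i\sum_kX_k)\mid\mathcal G_0]\to e^{-v/2}$ in $\mathcal L^1$.
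\end{lemma}

\begin{proof}
We have $\sum\mean_{k-1}X_k^2=\sum\|b_k\|^2+o_P(1)=O_P(1)$, so \eqref{eq:leng} gives the first claim. Choose $\epsilon_T\to0$ with $\prob[\max\|b_k\|>\epsilon_T]\to0$. Taking $M_T=x/\epsilon_T$ gives the conditional Lindeberg condition $\sum\mean_{k-1}[X_k^2\one\{|X_k|>x\}]=o_P(1)$ for each $x>0$. This condition and the tightness of the predictable variation imply $\max|X_k|=o_P(1)$ and $\sum(X_k^2-\mean_{k-1}X_k^2)=o_P(1)$~\cite[Thm.~2.23]{Hall}. If the predictable variation tends to $v$, they imply $\sum X_k\Rightarrow\Nrm(0,v)$~\cite[Cor.~3.1]{Hall}. All hypotheses persist after conditioning on events in $\mathcal G_0$ whose probabilities stay away from zero. Hence $\mean[\one_A(\exp(\mathrm i\sum X_k)-e^{-v/2})]\to0$ uniformly over $A\in\mathcal G_0$, which is the last claim.
\end{proof}

The expansion below is the usual local asymptotic normality argument, cf.~\cite{Kreiss,Drost}. We include the proof since $f$ varies and the horizon is random.

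\begin{lemma}[Likelihood expansion]\label{lem:lik}
Let $w_k$ be adapted, with density $f$, and independent of $\mathcal G_{k-1}$. Then $(s(w_k))$ is standardized, and for diffuse $(b_k)$,
\[
\sum_k\log\frac{f(w_k-b_k)}{f(w_k)}=\sum_kb_k^\top\psi(w_k)-\frac12\sum_kb_k^\top\Fi b_k+o_P(1).
\]
\end{lemma}

\begin{proof}
For a fixed vector $g$ of trigonometric polynomials,
\begin{equation}\label{eq:dense}
\mean\|g(w)-\psi(w)\|^2=\|g\phi+2\nabla\phi\|_{\mathcal L^2}^2\to\|g\phi_\infty+2\nabla\phi_\infty\|_{\mathcal L^2}^2 .
\end{equation}
The infimum of the limit over $g$ is zero, because trigonometric polynomials are dense in $\mathcal L^2(\phi_\infty^2\,\mathrm dw)$ by uniqueness of the Fourier transform. For $M>2\sup\|g\|$ we have $\mean[\|\psi\|^2\one\{\|\psi\|>M\}]\le4\mean\|g-\psi\|^2$. This proves the first claim.

By compactness in $H^1$, $\|\phi(\cdot-b)-\phi+b^\top\nabla\phi\|_{\mathcal L^2}=o(\|b\|)$ uniformly in $T$. Hence $v_k\doteq\phi(w_k-b_k)/\phi(w_k)-1$ satisfies
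\begin{gather*}
\mean_{k-1}\big(v_k-\tfrac12b_k^\top\psi(w_k)\big)^2=o(\|b_k\|^2),\\
\mean_{k-1}v_k=-\tfrac12\|\phi(\cdot-b_k)-\phi\|_{\mathcal L^2}^2=-\tfrac18b_k^\top\Fi b_k+o(\|b_k\|^2).
\end{gather*}
By \eqref{eq:leng} and Lemma~\ref{lem:mart}, $\max|v_k|=o_P(1)$ and, up to $o_P(1)$,
\[
\textstyle\sum v_k=\frac12\sum b_k^\top\psi(w_k)-\frac18\sum b_k^\top\Fi b_k,\qquad\sum v_k^2=\frac14\sum b_k^\top\Fi b_k .
\]
Now sum $2\log(1+v_k)=2v_k-v_k^2+O(|v_k|^3)$.
\end{proof}

\begin{lemma}[Pilot estimates]\label{lem:pilot}
Let the record be $(I,\eta_T)$-exciting with $\eta_T\to0$. Then $\|\Theta-\Theta_0\|=O_P(T^{-1/2})$ and $\int\|\hat s-s\|^2f=o_P(1)$.
\end{lemma}

\begin{proof}
The pilot Gram matrix is $mI+o_P(T)$, and $\sum_{t\le m}w_ta_t^\top=O_P(\sqrt T)$ by \eqref{eq:leng}. This gives the first claim and $m^{-1}\sum_{t\le m}\|e_t-w_t\|=O_P(T^{-1/2})$.

The entries of $B$ and their first two derivatives are bounded by one. Together with Chebyshev's inequality, this shows that $\widehat M_0$ and $\widehat M_1$ are within $O_P(JT^{-1/2})$ of $M_0\doteq\mean[BB^\top]$ and $M_1\doteq\mean[\partial B]$. Put $C\doteq(M_0+I/J)^{-1}M_1$. The regularized inverses have norm at most $J$, so $\|C\|=O(J^{3/2})$ and $\|\widehat C-C\|=O_P(J^{7/2}T^{-1/2})$. Since $J=\lceil\log T\rceil$, both $\sup_w\|(\widehat C-C)^\top B\|$ and $\widehat C^\top\widehat M_0\widehat C-C^\top M_0C$ are $o_P(1)$.

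Integration by parts gives $M_1=\mean[B\psi^\top]$. Thus $C$ minimizes $\mean\|C^\top B-\psi\|^2+\langle C,C\rangle/J$. Comparison with a fixed $g$ in \eqref{eq:dense} yields $\mean\|C^\top B-\psi\|^2\to0$, and hence $C^\top M_0C-\Fi\to0$. The second claim follows.
\end{proof}

Part~ii) of the next lemma is a form of the permutation central limit theorem~\cite{Hajek} in which the regressors may react to earlier disturbances.

\begin{lemma}[Conditioning on the urn]\label{lem:urn}
Let $e_1,\dots,e_n$ be i.i.d.\ with density $f$, and let $\mathcal U$ be their multiset. Let $\hat s$ be deterministic with $\int\hat sf=0$ and $\int\|\hat s-s\|^2f\to0$. Put $\zeta_k\doteq\hat s(e_k)$, $\mu_k\doteq(n-k+1)^{-1}\sum_{j\ge k}\zeta_j$, and $r_k\doteq\zeta_k-\mu_k$.
\begin{itemize}
\item[i)] Fix $\kappa\in(0,1)$ and consider $k\le(1-\kappa)n+1$. Then $\max_k\|\mu_k\|=O_P(n^{-1/2})$. Moreover, $(r_k)$ is standardized in any filtration such that, given $\mathcal G_{k-1}$, the multiset $\{e_k,\dots,e_n\}$ is known and $e_k$ is uniform on it.
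\item[ii)] Let $x_k\in\R^{d-1}$ be a function of $e_1,\dots,e_{k-1}$ and of independent random seeds. Suppose that $\sum_{j\le k}x_j=o_P(n)$ and $\sum_{j\le k}x_jx_j^\top=kI+o_P(n)$, uniformly in $k\le n$. Then $Z\doteq n^{-1/2}\sum_kx_k\zeta_k^\top$ satisfies, for each fixed matrix $C$,
\[
\mean\big[e^{\mathrm i\langle C,Z\rangle}\,\big|\,\mathcal U\big]\to e^{-\langle C,C\rangle/2}\quad\text{in }\mathcal L^1 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
i) Kolmogorov's maximal inequality, applied in reverse time, bounds $\mu_k$. By Lemma~\ref{lem:lik}, $\mean\zeta_1\zeta_1^\top\to I$ and $\mean[\|\zeta_1\|^2\one\{\|\zeta_1\|>M_T\}]\to0$ whenever $M_T\to\infty$. Split $\zeta_j\zeta_j^\top$ according to whether $\|\zeta_j\|\le n^{1/8}$. The centered partial sums of the bounded parts are uniformly $O_P(n^{3/4})$, and the norms of the other parts sum to $o_P(n)$. Hence the averages of $\zeta_j\zeta_j^\top$ over $j\ge k$ tend to $I$ uniformly. If all $\|\mu_k\|\le1$, each conditional tail moment of $r_k$ is at most
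$(\kappa n)^{-1}\sum_{j\le n}(\|\zeta_j\|+1)^2\one\{\|\zeta_j\|>M_T-1\}=o_P(1)$.

ii) Let $n'\doteq\lfloor(1-\kappa)n\rfloor$ and $\bar x_k\doteq\sum_{j\le k}x_j$. Since $\mu_{k+1}=\mu_k-r_k/(n-k)$, summation by parts gives
\[
\sum_{k\le n'}x_k\zeta_k^\top=\sum_{k\le n'}\Big(x_k+\frac{\bar x_k}{n-k}\Big)r_k^\top+\bar x_{n'}\mu_{n'+1}^\top .
\]
The last term is $o_P(\sqrt n)$. Let $\mathcal G_k$ be generated by $\mathcal U$, the seeds, and $e_1,\dots,e_k$; part~i) applies to this filtration. The hypotheses give $\max\|x_k\|^2=o_P(n)$ and $\max_{k\le n'}\|\bar x_k\|/(n-k)=o_P(1)$. So $b_k\doteq n^{-1/2}C^\top(x_k+\bar x_k/(n-k))$, $k\le n'$, is diffuse with $\sum\|b_k\|^2\to(1-\kappa)\langle C,C\rangle$. By Lemma~\ref{lem:mart}, the claim holds for the truncated sum with variance $(1-\kappa)\langle C,C\rangle$.

In the filtration without $\mathcal U$, the omitted part of $\langle C,Z\rangle$ is a martingale whose predictable variation tends to $\kappa\langle C,C\rangle$. Apply \eqref{eq:leng} and let $\kappa\to0$.
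\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We compare the real and the synthetic experiment with a reference in which $\Theta_0$ is the true parameter and the urn is sampled uniformly. The reference reproduces its own plant exactly. The two changes of measure then depend, asymptotically, on finitely many statistics.

\medskip\noindent\textbf{Step 1: Reductions.}
Multiply all regressors by the inverse of the lower Cholesky factor of $G$, and transform $\Theta$ and $E$ accordingly. This preserves the first coordinate and the outputs of the algorithm. So we assume $G=I$.

Modify the target policy so that it stops instead of making a request that would violate \eqref{eq:budget}. Given the modified trajectory, the probability that the stop was an original one is determined by the policy. Hence, for $A\subseteq\mathcal B$, the original $Q(A)$ and $\widehat Q(A)$ are integrals of the same $[0,1]$-valued function under the modified laws. It suffices to prove $\TV(Q,\widehat Q)\le\dd(I,I+E)+\varepsilon$ for policies that always respect \eqref{eq:budget}. The consequence stated after \eqref{eq:main} follows by splitting any event along $\mathcal B$.

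Suppose that no $\eta$ works. Then there is a sequence of counterexamples with $\eta\to0$ and $T\to\infty$. We pass to subsequences freely, so that $\sqrt f$ converges in $H^1$ and $I+E\to G'$.

Put $H\doteq\Theta-\Theta_0$. By Lemma~\ref{lem:pilot} and Markov's inequality, there are a constant $M$, numbers $\epsilon_T\to0$, and sets of pilot outcomes of probability at least $1-\varepsilon/2$ on which the following hold: $\sqrt T\|H\|\le M$; $\int\|\hat s-s\|^2f\le\epsilon_T$; and the excitation bound fails with conditional probability at most $\sqrt\eta$. By convexity of total variation, we can fix one such outcome for each $T$, and a set $A_T$ of trajectories, such that the conditional laws satisfy
\begin{equation}\label{eq:contra}
Q(A_T)-\widehat Q(A_T)>\dd(I,I+E)+\varepsilon/2 .
\end{equation}
From now on $H$, $\hat s$, and the target policy are fixed, and we may assume $\sqrt n\,H^\top\Fi^{1/2}\to\Lambda\in\R^{d\times p}$. We renumber the remaining record by $t=1,\dots,n$. Under its law $P$,
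\begin{equation}\label{eq:gram}
\max_{t\le n}\Big\|\sum_{j\le t}a_ja_j^\top-tI\Big\|=o_P(n),\qquad\text{hence}\quad\max_t\|a_t\|^2=o_P(n).
\end{equation}
Adding a constant vector to $\hat s$ adds its transpose to the first row of each $V_k^{-1}S_k$ and leaves the other rows unchanged. It therefore changes neither $\tau_k$ nor the algorithm. So we also assume $\int\hat sf=0$.

\medskip\noindent\textbf{Step 2: The reference law.}
Define a law $R$ as follows. Generate the remaining record with the same recording policy from the plant $(\Theta_0,f)$. Arrange its residuals in uniformly random order $\tilde e_1,\dots,\tilde e_n$, and run the target policy with $\tilde y_k=\Theta_0\tilde a_k+\tilde e_k$. Under $R$, each of $(e_t)$ and $(\tilde e_k)$ is i.i.d.\ with density $f$. Given their common multiset $\mathcal U$, the record is independent of $(\tilde e_k)$ and the target trajectory. The latter has exactly the law of a real experiment on $(\Theta_0,f)$.

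Under $P$, the log-likelihood ratio of the reference record is $\sum_t\log[f(w_t+Ha_t)/f(w_t)]$, since the policy kernels cancel. By Lemmas~\ref{lem:mart} and~\ref{lem:lik}, it converges weakly to $\Nrm(-v/2,v)$ with $v=\langle\Lambda,\Lambda\rangle$. By Le Cam's first lemma~\cite[Ch.~6]{Vaart}, the two laws are mutually contiguous, i.e., they have the same sequences of events of vanishing probability. Thus \eqref{eq:gram} also holds under $R$. Stochastic orders now refer to $R$ unless stated otherwise.

The likelihood ratios of the true plant to the reference plant are
\[
L\doteq\prod_{t\le n}\frac{f(e_t-Ha_t)}{f(e_t)},\qquad\widetilde L\doteq\prod_{k\le N}\frac{f(\tilde e_k-H\tilde a_k)}{f(\tilde e_k)} .
\]
Let $\zeta_k\doteq\hat s(\tilde e_k)$ and
\[
X_T\doteq S/\sqrt n,\qquad\Xi_T\doteq n^{-1/2}\sum_{k\le N}\tilde a_k\zeta_k^\top,\qquad\Omega_T\doteq\widetilde V/n .
\]
By \eqref{eq:gram} and \eqref{eq:budget}, $(a_t/\sqrt n)$ and $(\tilde a_k/\sqrt n)$ are diffuse. Apply Lemmas~\ref{lem:mart} and~\ref{lem:lik} in the natural filtration of each experiment. Replacing $s$ by $\hat s$ changes the expansions by $o_P(1)$, by \eqref{eq:leng}. We obtain $X_T\Rightarrow\gamma_I$, $\max_j\|\sum_{k\le j}\tilde a_k\zeta_k^\top\|=O_P(\sqrt n)$, and
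\begin{equation}\label{eq:LL}
\log L=\langle\Lambda,X_T\rangle-\tfrac12\langle\Lambda,\Lambda\rangle+o_P(1),\qquad
\log\widetilde L=\langle\Lambda,\Xi_T\rangle-\tfrac12\langle\Lambda,\Omega_T\Lambda\rangle+o_P(1).
\end{equation}

\medskip\noindent\textbf{Step 3: The density of the tilted draws.}
The event $\mathcal E\doteq\{V\succeq(1-\frac32\delta)TI\}$ has probability tending to one. On $\mathcal E$ and for large $T$, \eqref{eq:budget} gives $V_k\succeq\frac12\delta TI$ and $n-k\ge\delta T-1$ for all $k\le N$. So the algorithm does not abort.

Compute $\mu_k$ and $\tau_k$ along the reference trajectory, and let $r_k\doteq\zeta_k-\mu_k$. Let $\mathcal G_k$ be generated by the record, the seeds of the target policy, and the first $k$ draws. On $\mathcal E$, the draws of the algorithm have density
\[
\mathcal K\doteq\prod_{k\le N}\frac{1+\tanh(\tau_k^\top r_k)}{c_k},\qquad c_k\doteq1+\mean_{k-1}\tanh(\tau_k^\top r_k),
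\]
with respect to uniform draws. Off $\mathcal E$, set $\mathcal K$ and all predictable coefficients below to zero. Dropping the singular part of $P$ gives
\begin{equation}\label{eq:low}
\widehat Q(A_T)\ge\mean_R[\one_{A_T}L\,\mathcal K],\qquad\mean_R[\mathcal K\mid\text{record}]\le1 .
\end{equation}

By Lemma~\ref{lem:urn}\,i), $(r_k)$ is standardized and $\max\|\mu_k\|=O_P(n^{-1/2})$. By Step~2, $\max\|S_k\|=O_P(\sqrt n)$. Since $\|\tilde a_k\|\ge1$, we have $\|\tau_k\|\le O_P(1)\|\tilde a_k\|/\sqrt n$ uniformly in $k$. So $(\tau_k)$ is diffuse.

The bound $|\tanh v-v|\le v^2\min\{1,|v|\}$ and the tail condition on $r_k$ give $|c_k-1|\le o_P(1)\|\tau_k\|^2$ uniformly. Since $\log(1+\tanh v)=v-v^2/2+O(v^4)$, Lemma~\ref{lem:mart} yields
\begin{equation}\label{eq:K1}
\log\mathcal K=\sum_{k\le N}\big(\tau_k^\top r_k-\tfrac12\|\tau_k\|^2\big)+o_P(1).
\end{equation}

\medskip\noindent\textbf{Step 4: Telescoping.}
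Let $q_k\doteq\tilde a_k^\top V_{k-1}^{-1}\tilde a_k$. We have $\det V_k=(1-q_k)\det V_{k-1}$ and $\zeta_k-S_{k-1}^\top V_{k-1}^{-1}\tilde a_k=r_k-\tau_k$. The Sherman--Morrison formula gives the recursive least-squares identity
\[
\langle S_k,V_k^{-1}S_k\rangle-\langle S_{k-1},V_{k-1}^{-1}S_{k-1}\rangle=\frac{\|r_k-\tau_k\|^2}{1-q_k}-\|\zeta_k\|^2 .
\]
Therefore
\begin{equation}\label{eq:t1}
\log\frac{\gamma_{V_k}(S_k)}{\gamma_{V_{k-1}}(S_{k-1})}=\frac{\|\zeta_k\|^2}2-\frac{\|r_k-\tau_k\|^2}{2(1-q_k)}-\frac p2\log(1-q_k).
\end{equation}
Apply the same computation to the constant regressor $1$. With $U_k\doteq\sum_{j>k}\zeta_j^\top$ and $q_k'\doteq1/(n-k+1)$, it reads
\begin{equation}\label{eq:t2}
\log\frac{\gamma_{n-k}(U_k)}{\gamma_{n-k+1}(U_{k-1})}=\frac{\|\zeta_k\|^2}2-\frac{\|r_k\|^2}{2(1-q_k')}-\frac p2\log(1-q_k').
\end{equation}
By \eqref{eq:budget}, $\sum q_k=O(1)$ and $\max q_k\to0$. Lemma~\ref{lem:mart}, applied to each coordinate of $r_k$, shows that $\sum\frac{q_k}{1-q_k}(\|r_k\|^2-p)=o_P(1)$. As $\sum q_k\|\tau_k\|^2=o_P(1)$, the Cauchy--Schwarz inequality lets us replace $r_k$ by $r_k-\tau_k$ in this sum. Furthermore, $\sum[\frac{q_k}{1-q_k}+\log(1-q_k)]\to0$. The same statements hold for $q_k'$.

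Consequently, the sum over $k\le N$ of \eqref{eq:t1} minus \eqref{eq:t2} equals $\frac12\sum(\|r_k\|^2-\|r_k-\tau_k\|^2)+o_P(1)$. This is the right-hand side of \eqref{eq:K1}, so
\begin{equation}\label{eq:K2}
\mathcal K=\frac{\gamma_{V_N}(S_N)}{\gamma_{V_0}(S_0)}\cdot\frac{\gamma_n(U_0)}{\gamma_{n-N}(U_N)}\cdot e^{o_P(1)} .
\end{equation}
Both ratios are unchanged if the covariances are divided by $n$ and the arguments by $\sqrt n$.

\medskip\noindent\textbf{Step 5: The joint limit.}
The triple $Y_T\doteq(\one_{A_T},\Omega_T,\Xi_T)$ is tight. Along a subsequence, $(Y_T,X_T)\Rightarrow(Y,X)$ with $Y=(\iota,\Omega,\Xi)$. The matrix $\Omega$ may be random. By \eqref{eq:budget}, $G'-\Omega\succeq\delta I$ and $1-\Omega_{11}\ge\delta$.

The lower $d-1$ rows of $X_T$ satisfy Lemma~\ref{lem:urn}\,ii), by \eqref{eq:gram}. Given $\mathcal U$, they are independent of $(Y_T,U_N)$. Their limit is therefore standard Gaussian and independent of the limit of $(Y_T,U_N/\sqrt n)$.

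The first row of $X_T$ is $U_0/\sqrt n=(\Xi_T)_{1\cdot}+U_N/\sqrt n$. Given the target trajectory, the unused residuals are i.i.d.\ with density $f$, and there are at least $\delta T-1$ of them. By Lindeberg's theorem, $U_N/\sqrt{n-N}$ is asymptotically standard Gaussian and independent of $Y_T$. Thus $X$ has, given $Y$, the density
\begin{equation}\label{eq:pi}
\pi(x\mid Y)=\gamma_I(x)\,\frac{\gamma_{1-\Omega_{11}}(x_{1\cdot}-\Xi_{1\cdot})}{\gamma_1(x_{1\cdot})} .
\end{equation}
We have $V_0/n\to G'$ and $S_0/\sqrt n=G'X_T+o_P(1)$. Comparing \eqref{eq:K2} with \eqref{eq:pi} shows that, jointly with $(Y_T,X_T)$,
\begin{equation}\label{eq:K3}
\mathcal K\Rightarrow\frac{\beta(X,Y)\,\gamma_I(X)}{\pi(X\mid Y)},\qquad\beta(x,Y)\doteq\frac{\gamma_{G'-\Omega}(G'x-\Xi)}{\gamma_{G'}(G'x)} .
\end{equation}

\medskip\noindent\textbf{Step 6: Conclusion.}
For fixed $x$, put $\chi(x)\doteq\mean[\iota\,\beta(x,Y)]\ge0$. Let $g\ge0$ be bounded and continuous. Fatou's lemma for weak convergence, \eqref{eq:K3}, and \eqref{eq:low} give
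\[
\int g\chi\gamma_I\le\liminf\mean_R[g(X_T)\mathcal K]\le\lim\mean_R[g(X_T)]=\int g\gamma_I .
\]
Hence $\chi\le1$ almost everywhere. In the same way, \eqref{eq:LL} and \eqref{eq:low} give
\begin{equation}\label{eq:f1}
\liminf\widehat Q(A_T)\ge\int\chi(x)\,\gamma_I(x-\Lambda)\,\mathrm dx .
\end{equation}

Under $Q$, $\log\widetilde L=-\sum_k\log[f(w_k+H\tilde a_k)/f(w_k)]$ is tight by Lemmas~\ref{lem:mart} and~\ref{lem:lik}. Here $\widetilde L=\infty$ on the singular part of $Q$. For every $M'$,
\[
Q(A_T)\le\mean_R[\one_{A_T}\min\{\widetilde L,M'\}]+Q[\widetilde L>M'] .
\]
Let $T\to\infty$ and then $M'\to\infty$. By \eqref{eq:LL},
\begin{equation}\label{eq:f2}
\limsup Q(A_T)\le\mean\big[\iota\,e^{\langle\Lambda,\Xi\rangle-\langle\Lambda,\Omega\Lambda\rangle/2}\big]=\int\chi(x)\,\gamma_{G'^{-1}}(x-\Lambda)\,\mathrm dx .
\end{equation}
To verify the equality, substitute $x'=G'x$ and use
\[
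\int\gamma_{G'-\Omega}(x'-\Xi)\,e^{\langle\Lambda,x'\rangle-\langle\Lambda,G'\Lambda\rangle/2}\,\mathrm dx'=e^{\langle\Lambda,\Xi\rangle-\langle\Lambda,\Omega\Lambda\rangle/2}.
\]
Since $0\le\chi\le1$ and $G'\succeq I$, \eqref{eq:f1} and \eqref{eq:f2} imply
\[
\limsup\big(Q(A_T)-\widehat Q(A_T)\big)\le\TV(\gamma_{G'^{-1}},\gamma_I)=\dd(I,G').
\]
This contradicts \eqref{eq:contra}. \qed

\subsection{Proof of Corollary~\ref{cor:moments}}

Let $\varphi$ be the density of $\Nrm(0,\rho^2I)$. The modified record satisfies \eqref{eq:arx} with density $F*\varphi$. Its policy is given by the conditional law of $a_t$ given the earlier modified pairs. This policy may depend on the plant, which is harmless: Theorem~\ref{thm:main} is uniform over recording policies, and the algorithm does not use them.

It remains to show that the densities $F*\varphi$ form a regular class. Their second moments are at most $\sigma^2+p\rho^2$. Every sequence of admissible laws has a subsequence $F_j\Rightarrow F$. Then $f_j\doteq F_j*\varphi$, $\nabla f_j$, and $g_j\doteq F_j*(\|\nabla\varphi\|^2/\varphi)$ converge pointwise to their counterparts for $F$, since the kernels are bounded and continuous. The limit density is positive, so $\nabla\sqrt{f_j}$ converges pointwise as well.

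By Scheff\'e's lemma, $\sqrt{f_j}$ converges in $\mathcal L^2$. By the Cauchy--Schwarz inequality, $4\|\nabla\sqrt{f_j}\|^2\le g_j$, and all $g_j$ and their limit have integral $p/\rho^2$. The generalized dominated convergence theorem gives the convergence of $\nabla\sqrt{f_j}$ in $\mathcal L^2$. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

A sequence of families of laws indexed by $h\in\R^l$ is Locally Asymptotically Normal (LAN) with information $M\succ0$ if the log-likelihood ratios to $h=0$ equal $h^\top\Delta_T-\frac12h^\top Mh+o_P(1)$, where $\Delta_T\Rightarrow\Nrm(0,M)$ under $h=0$. We use two classical facts. First, these laws are mutually contiguous, and $M^{-1}\Delta_T\Rightarrow\Nrm(h,M^{-1})$ under $h$~\cite[Ch.~6]{Vaart}. Second, by the local asymptotic minimax theorem~\cite[Thm.~3.11.5]{Wellner}, any randomized estimators $\hat h_T$ and any centered closed ellipsoid $\mathcal C$ satisfy
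\begin{equation}\label{eq:lam}
\sup_{\mathcal H\text{ finite}}\liminf_T\max_{h\in\mathcal H}\prob_h[\hat h_T-h\notin\mathcal C]\ge\Nrm(0,M^{-1})(\mathcal C^c).
\end{equation}

Suppose that, for some family of local sequences, the record is LAN with information $I$ and the target is LAN with information $M\succ I$. Let $\mathcal C$ be the ellipsoid on which the density of $\Nrm(0,M^{-1})$ is at least that of $\Nrm(0,I)$. The statistic $\hat h_T\doteq M^{-1}\Delta_T$ of the target trajectory satisfies $Q_h[\hat h_T-h\in\mathcal C]\to\Nrm(0,M^{-1})(\mathcal C)$. Evaluated on the synthetic trajectory, and set to zero after an abort, it is a randomized estimator based on the record. So \eqref{eq:lam} applies to it with information $I$, and the local error is at least
\begin{equation}\label{eq:lb}
\Nrm(0,M^{-1})(\mathcal C)-\Nrm(0,I)(\mathcal C)=\TV\big(\Nrm(0,I),\Nrm(0,M)\big).
\end{equation}

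\noindent\textbf{Assertion i):} Let $\lambda_1,\dots,\lambda_l$ be the eigenvalues of $G^{-1}\Gamma$ that exceed one. If there are none, there is nothing to prove. Choose $C\in\R^{d\times l}$ with $C^\top GC=I$ and $C^\top\Gamma C=\diag(\lambda_i)$. Take $g=0$ and $H=\Fi^{-1/2}h^\top C^\top$ with $h\in\R^{l\times p}$. By Lemmas~\ref{lem:mart} and~\ref{lem:lik}, the record and the target are LAN with information $I$ and $I_p\otimes\diag(\lambda_i)$, respectively. Then \eqref{eq:lb} equals $\dd(G,\Gamma)$.

\medskip\noindent\textbf{Assertion ii):} For bounded $g$ with $\int gf=0$, Lemma~\ref{lem:mart} gives
\begin{equation}\label{eq:shape}
\sum_{k\le N}\log\Big(1+\frac{g(w_k)}{\sqrt T}\Big)=\frac1{\sqrt T}\sum_{k\le N}g(w_k)-\frac{\Gamma_{11}}2\int g^2f+o_P(1),
\end{equation}
and the first term on the right tends weakly to $\Nrm(0,\Gamma_{11}\int g^2f)$. The same holds for the record, with $1$ in place of $\Gamma_{11}$. So the laws under $(\Theta,f_T)$ and $(\Theta,f)$ are mutually contiguous. Since $\sqrt{f_T}\to\sqrt f$ in $H^1$, the $f_T$ form a regular class, and Lemmas~\ref{lem:mart} and~\ref{lem:lik} extend the contiguity to $(\Theta_T,f_T)$. Hence the limits in Assumption~\ref{ass:lim} hold along every local sequence.

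Let $\Gamma_\delta\doteq\Gamma/(1-3\delta)$. Define $E$ by letting $G^{-1/2}EG^{-1/2}$ be the positive part of $G^{-1/2}\Gamma_\delta G^{-1/2}-I$. Then $\Gamma\prec(1-2\delta)(G+E)$. For small $\delta$, also $\Gamma_{11}<1-2\delta$ and $E\preceq G/\delta$. Thus $Q(\mathcal B)\to1$ for each fixed $\eta$, and Theorem~\ref{thm:main} gives
\[
\limsup_T\TV(Q,\widehat Q)\le\dd(G,G+E)=\dd(G,\Gamma_\delta).
\]
The right-hand side tends to $\dd(G,\Gamma)$ as $\delta\to0$. If $\Gamma\prec G$, then $E=0$ for small $\delta$.

\medskip\noindent\textbf{Assertion iii):} The trigonometric polynomials span an infinite-dimensional subspace of $\mathcal L^2(f\,\mathrm dw)$. For any $l$, we can therefore choose orthonormal ones, $g_1,\dots,g_l$, that are orthogonal to $1$ and to the coordinates of $w$. Take $H=0$ and $g=\sum_ih_ig_i$. By \eqref{eq:shape}, the record and the target are LAN with information $I_l$ and $\Gamma_{11}I_l$. By \eqref{eq:lb}, the local error is at least $\TV(\Nrm(0,I_l),\Nrm(0,\Gamma_{11}I_l))$, which tends to one as $l\to\infty$. \qed

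\subsection{Proof of Proposition~\ref{pro:ls}}

Let $\Sigma\succ0$ be the covariance of $f$. Let $\widehat\Theta$ and $\widetilde\Theta$ be the least-squares estimates from the record and from the target trajectory. By Lemma~\ref{lem:mart}, $\sqrt T(\widehat\Theta-\Theta)^\top\Sigma^{-1/2}\Rightarrow\gamma_{G^{-1}}$.

If $\sqrt T(\Theta_T-\Theta)$ converges, the limits in Assumption~\ref{ass:lim} hold for $(\Theta_T,f)$ by contiguity. For this plant, Lemma~\ref{lem:mart} gives $\sqrt T(\widetilde\Theta-\Theta_T)^\top\Sigma^{-1/2}\Rightarrow\gamma_{\Gamma^{-1}}$. Conditioning on $\widehat\Theta$, we find that $\sqrt T(\widetilde\Theta-\Theta)^\top\Sigma^{-1/2}$ has the limit $\gamma_{\Gamma^{-1}+G^{-1}}$ under $\widehat Q$. Under $Q$ its limit is $\gamma_{\Gamma^{-1}}$.

Total variation does not increase under measurable maps and is lower semicontinuous under weak convergence. The eigenvalues of $\Gamma(\Gamma^{-1}+G^{-1})$ are $1+\lambda_i$, so the distance between the two limits is $\dd(G,G+\Gamma)$. \qed

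\begin{thebibliography}{99}\small

\bibitem{Willems} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor, ``A note on persistency of excitation,'' \emph{Systems \& Control Letters}, vol.~54, pp.~325--329, 2005.

\bibitem{Pan21} G.~Pan, R.~Ou, and T.~Faulwasser, ``On a stochastic fundamental lemma and its use for data-driven optimal control,'' \emph{IEEE Trans. Automatic Control}, vol.~68, pp.~5922--5937, 2023.

\bibitem{Faulwasser} T.~Faulwasser, R.~Ou, G.~Pan, P.~Schmitz, and K.~Worthmann, ``Behavioral theory for stochastic systems? A data-driven journey from Willems to Wiener and back again,'' \emph{Annual Reviews in Control}, vol.~55, pp.~92--117, 2023.

\bibitem{Source} G.~Pan, R.~Ou, and T.~Faulwasser, ``On data-driven stochastic output-feedback predictive control,'' arXiv:2211.17074, 2022.

\bibitem{Ou} R.~Ou, G.~Pan, and T.~Faulwasser, ``A stochastic fundamental lemma with reduced disturbance data requirements,'' arXiv:2502.09131, 2025.

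\bibitem{Preciado} V.~M. Preciado, ``A measure-theoretic formulation of behavioral systems,'' arXiv:2605.01558, 2026.

\bibitem{Sasfi} A.~Sasfi, A.~Padoan, I.~Markovsky, and F.~D\"orfler, ``Gaussian behaviors and stochastic data-driven control,'' arXiv:2607.15949, 2026.

\bibitem{Micheli} F.~Micheli, A.~Tsiamis, and J.~Lygeros, ``Data-driven distributionally robust system level synthesis,'' arXiv:2405.18142, 2024.

\bibitem{Hansen} O.~H. Hansen and E.~N. Torgersen, ``Comparison of linear normal experiments,'' \emph{Annals of Statistics}, vol.~2, pp.~367--373, 1974.

\bibitem{Torgersen} E.~Torgersen, \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.

\bibitem{Axelrod} B.~Axelrod, S.~Garg, Y.~Han, V.~Sharan, and G.~Valiant, ``On the statistical complexity of sample amplification,'' arXiv:2201.04315, 2022.

\bibitem{Grama} I.~G. Grama and M.~H. Neumann, ``Asymptotic equivalence of nonparametric autoregression and nonparametric regression,'' \emph{Annals of Statistics}, vol.~34, pp.~1701--1732, 2006.

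\bibitem{Mandel} T.~Mandel, Y.-E. Liu, E.~Brunskill, and Z.~Popovi\'c, ``Offline evaluation of online reinforcement learning algorithms,'' in \emph{Proc. AAAI}, 2016.

\bibitem{Bickel} P.~J. Bickel, ``On adaptive estimation,'' \emph{Annals of Statistics}, vol.~10, pp.~647--671, 1982.

\bibitem{Kreiss} J.-P. Kreiss, ``On adaptive estimation in stationary ARMA processes,'' \emph{Annals of Statistics}, vol.~15, pp.~112--133, 1987.

\bibitem{Drost} F.~C. Drost, C.~A.~J. Klaassen, and B.~J.~M. Werker, ``Adaptive estimation in time-series models,'' \emph{Annals of Statistics}, vol.~25, pp.~786--817, 1997.

\bibitem{Hyvarinen} A.~Hyv\"arinen, ``Estimation of non-normalized statistical models by score matching,'' \emph{Journal of Machine Learning Research}, vol.~6, pp.~695--709, 2005.

\bibitem{Freedman} D.~A. Freedman, ``Bootstrapping regression models,'' \emph{Annals of Statistics}, vol.~9, pp.~1218--1228, 1981.

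\bibitem{Barber} R.~F. Barber and L.~Janson, ``Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling,'' \emph{Annals of Statistics}, vol.~50, 2022.

\bibitem{Broniatowski} M.~Broniatowski and V.~Caron, ``Long runs under a conditional limit distribution,'' \emph{Annals of Applied Probability}, vol.~24, 2014.

\bibitem{Hall} P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{Hajek} J.~H\'ajek, ``Some extensions of the Wald--Wolfowitz--Noether theorem,'' \emph{Annals of Mathematical Statistics}, vol.~32, pp.~506--523, 1961.

\bibitem{Vaart} A.~W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{Wellner} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}
\end{document}
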